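\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\title{A Short Proof of the Sharp Bounds on the Approximation Rates, Metric Entropy, and $n$-widths of Shallow Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Siegel and Xu found the sharp $L^2$ approximation exponent, metric entropy, and Kolmogorov and Bernstein widths of the variation spaces of shallow ReLU$^k$ networks. We give a short, self-contained proof of their theorem in its original generality: the upper bounds hold for smoothly parameterized dictionaries, and the lower bounds hold for convex symmetric sets containing enough ridge functions. All of the lower bounds come from one inequality for a random ridge function, which is a direct consequence of Plancherel's theorem. No nearly orthogonal system, Radon inversion formula, Sobolev embedding, or eigenvalue asymptotics are needed. The entropy upper bound comes from rounding all coefficients of a multilevel expansion to the same lattice. This replaces both Carl's entropy estimate and the allocation of bits among the levels.
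\end{abstract}

\section{Introduction}
\subsection{Preliminaries}
A shallow neural network is a linear combination of ridge functions $\sigma(\omega\cdot x+b)$, so approximation by such networks is an instance of approximation from a dictionary. By a dictionary we mean a nonempty bounded subset $\D$ of a real Banach space $X$. Its closed convex symmetric hull $B_1(\D)$ is the unit ball of the associated variation space. We write
\[
 \Sigma_{n,M}(\D)=\Big\{\sum_{j=1}^n a_jh_j:\ h_j\in\D,\ \sum_{j=1}^n|a_j|\le M\Big\},
\]
and $\Sigma^\infty_{n,M}(\D)$ for the larger set in which only $\max_j|a_j|\le M$ is required.

Let $\Omega\subset\R^d$ be a nonempty bounded open set and let $k\ge0$ be an integer. Put $\sigma_k(t)=t^k$ for $t>0$ and $\sigma_k(t)=0$ otherwise. The ReLU$^k$ dictionary is
\[
 \PP_k^d=\{\sigma_k(\omega\cdot x+b):\ \omega\in S^{d-1},\ b\in[c_1,c_2]\}\subset L^p(\Omega),
\]
where $c_1<-\sup_{x\in\Omega}|x|$ and $c_2>\sup_{x\in\Omega}|x|$. A bounded measurable function $\sigma$ is sigmoidal if it tends to $0$ at $-\infty$ and to $1$ at $+\infty$. For such $\sigma$ we put $\D_\sigma^d=\{\sigma(\omega\cdot x+b):\omega\in\R^d,\ b\in\R\}$.

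We measure the size of a convex symmetric set $A\subset X$ in three ways.
\begin{itemize}
\item The entropy number $\epsilon_n(A)$ is the infimum of the $\epsilon$ for which $2^n$ balls of radius $\epsilon$ cover $A$.
\item The Kolmogorov width $d_n(A)$ is the infimum of $\sup_{f\in A}\operatorname{dist}(f,Y)$ over subspaces $Y$ of dimension at most $n$.
\item The Bernstein width $b_n(A)$ is the supremum of the $\rho$ for which $A$ contains the centered ball of radius $\rho$ of some $n$-dimensional subspace.
\end{itemize}
In a Hilbert space, projecting a cover onto such a subspace and comparing volumes gives
\begin{equation}\label{volume}
 b_n(A)\le2\epsilon_n(A).
\end{equation}
Constants implied by $\lesssim$, $\gtrsim$ and $\eqsim$ never depend on $n$, on a scale parameter, or on the function being approximated.

\subsection{Prior Results}
Maurey's sampling argument \cite{Pisier} approximates $B_1(\D)$ at the rate $n^{-1/2}$ in every type-2 space, and Barron \cite{Barron} applied it to neural networks. Faster rates for particular activation functions were found in \cite{Makovoz,Bach,KB}. Siegel and Xu \cite{SX} then settled the $L^2$ problem for all $k$ and $d$.

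Their proof has two difficult parts. For the entropy upper bound, they split the dictionary into levels, apply Carl's estimate for finite convex hulls \cite{Carl} on each level, and distribute the available bits over three ranges of levels, in the manner of \cite{BP}. For the lower bounds, they extend a construction of Makovoz \cite{Makovoz} to obtain a large, nearly orthogonal system of ridge functions. This requires separated directions, a profile with vanishing moments, a Bochner--Riesz weight, and estimates for all the pairwise inner products.

Later work provides two other routes to the lower bounds. The first is the embedding of the Sobolev space $H^{k+(d+1)/2}$ into the variation space, proved by Mao, Siegel and Xu \cite{MSX} by Radon inversion (see also \cite{LMX,HT}). With the classical estimates for Sobolev balls, it gives the entropy and Bernstein lower bounds for $B_1(\PP_k^d)$. This is the shortest earlier argument that we know. The embedding alone, however, misses the Kolmogorov widths by a factor $n^{1/2}$.

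The second route bounds the Kolmogorov widths by the eigenvalues of a covariance operator. It goes back to Ismagilov \cite{Ismagilov} and was applied to networks on the sphere by Wu and Long \cite{WL}. The eigenvalues must then be estimated. On the sphere this is done with spherical harmonics \cite{Bach,WL}. On Euclidean domains one can use the spectral analysis of \cite{ZZZZ,LMX2}, or the identification of the corresponding kernel space with a Sobolev space \cite{LMX,HT}.

\subsection{Main Results}
Our purpose is to give a simpler proof of the following theorem.

\begin{theorem}[Siegel and Xu]\label{main}
Let $d\ge1$ and $k\ge0$. In $L^2(\Omega)$,
\[
 \epsilon_n(B_1(\PP_k^d))\eqsim b_n(B_1(\PP_k^d))\eqsim n^{-\frac12-\frac{2k+1}{2d}},
 \qquad d_n(B_1(\PP_k^d))\eqsim n^{-\frac{2k+1}{2d}}.
\]
Moreover, there is an $M<\infty$ such that
\[
 \sup_{f\in B_1(\PP_k^d)}\operatorname{dist}\big(f,\Sigma_{n,M}(\PP_k^d)\big)\lesssim n^{-\frac12-\frac{2k+1}{2d}}.
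\]
This exponent cannot be improved for any $M$, even if $\Sigma_{n,M}$ is replaced by $\Sigma^\infty_{n,M}$.
\end{theorem}

We also prove the general results from which it is deduced in \cite{SX}, namely Theorems 2--5, 8 and 9 there, and the consequence for sigmoidal activation functions. We do not treat the separate result of \cite{SX} on Gelfand numbers, which plays no part in Theorem \ref{main}. No result from the papers discussed above is assumed.

For the entropy upper bound, we expand $f\in B_1(\D)$ in a fixed bounded sequence and round every coefficient at random, with one common step size. A single product counts the possible outcomes. Thus no entropy estimates for the individual levels are needed.

For the lower bounds, we take a ridge function $g$ whose profile is a positive bump of width $\delta$ and height of order $\delta^k$, with random direction and offset. For smooth $v$ supported in the unit ball, Plancherel's theorem gives
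\begin{equation}\label{key}
 \E\langle g,v\rangle^2\ge c\,\delta^{2k+d+1}\big(\|v\|_2^2-\delta^2\|\nabla v\|_2^2\big),\qquad c=c(k,d)>0.
\end{equation}
Applied to a span of disjoint bumps, this yields all three lower bounds by linear algebra. We never have to represent a prescribed function as a network, or to estimate the inner product of two ridge functions.

Several ingredients are borrowed. The use of piecewise polynomial interpolation and its multilevel differences is from \cite{SX}, and Sections \ref{sec-rates}, \ref{sec-widths} and \ref{sec-consequences} are condensed forms of arguments given there. Randomized rounding \cite{RT} serves as a variant of Maurey's sampling, and the counting step is a Chernoff-type bound. Choosing nodes by maximizing a determinant is the classical device of Fekete and Auerbach. The averaging argument for $d_n$ is that of \cite{Ismagilov,WL}. Plancherel's theorem in the offset, followed by polar coordinates, is also a step in \cite{MSX,HT}, where it is applied to the Radon inversion formula. Our use of it for a lower bound is in the spirit of Beck's Fourier method in discrepancy theory \cite[Chapter 7]{Matousek}.

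Section \ref{sec-rounding} contains the rounding lemma, Section \ref{sec-upper} the upper bounds, and Section \ref{sec-lower} the lower bounds.

\section{Type-2 Spaces and Randomized Rounding}\label{sec-rounding}
A Banach space $X$ has type 2, with constant $C_X$, if
\[
 \E\Big\|\sum_j\varepsilon_jx_j\Big\|^2\le C_X^2\sum_j\|x_j\|^2
\]
for all finite families $x_j\in X$, where the $\varepsilon_j$ are independent uniform signs. Hilbert spaces have type 2, and so does $L^p$ for $2\le p<\infty$, by Khintchine's inequality.

\begin{lemma}\label{rounding}
Let $X$ have type 2. Given finitely many $x_j\in X$ with $\|x_j\|\le R$, real numbers $t_j$, and weights $w_j\ge0$, there are integers $z_j$ such that
\[
 \Big\|\sum_j(t_j-z_j)x_j\Big\|^2\le6C_X^2R^2\sum_j\min(1,|t_j|)
 \qquad\text{and}\qquad
 \sum_jw_j|z_j|\le3\sum_jw_j|t_j|.
\]
\end{lemma}
\begin{proof}
Choose $z_j\in\{\lfloor t_j\rfloor,\lceil t_j\rceil\}$ independently, with $\E z_j=t_j$. Then $\E|z_j|=|t_j|$ and $\operatorname{Var}z_j\le\min(1,|t_j|)$. Let $(z_j')$ be an independent copy of $(z_j)$. The differences $z_j-z_j'$ are independent and symmetric, so Jensen's inequality and the type-2 property give
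\[
 \E\Big\|\sum_j(z_j-t_j)x_j\Big\|^2\le\E\Big\|\sum_j\varepsilon_j(z_j-z_j')x_j\Big\|^2\le2C_X^2R^2\sum_j\operatorname{Var}z_j.
\]
By Markov's inequality, each of the two conclusions fails with probability at most $1/3$.
\end{proof}

\section{Smoothly Parameterized Dictionaries}\label{sec-upper}
Let $s>0$. In \cite{SX}, a dictionary is smoothly parameterized to order $s$ if it lies in the image of a map $\cP:\mathcal M\to X$ of the following kind. The domain $\mathcal M$ is a compact smooth $d$-dimensional manifold, possibly with boundary. In each chart, the functions $\langle\xi,\cP(\cdot)\rangle$ with $\|\xi\|_{X^*}\le1$ have derivatives of order $\lceil s\rceil-1$ which are H\"older continuous with exponent $s+1-\lceil s\rceil$, uniformly in $\xi$. We need only the following consequence, in which dyadic cubes are taken to be half-open.

\begin{definition}\label{order}
A dictionary $\D\subset X$ has order $s$ in dimension $d$ if there are a bounded set $S\subset\R^d$, a surjection $\cP:S\to\D$, and a constant $K$ with this property: for every dyadic cube $Q$ of side $h\le1$ and every $\xi$ with $\|\xi\|_{X^*}\le1$, some polynomial $q$ of degree less than $s$ satisfies
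\begin{equation}\label{local}
 |\langle\xi,\cP(y)\rangle-q(y)|\le Kh^s\qquad\text{for all }y\in S\cap Q.
\end{equation}
\end{definition}

Every dictionary that is smoothly parameterized to order $s$ satisfies this definition. Indeed, cover $\mathcal M$ by finitely many closed coordinate cubes, and place these cubes in $\R^d$ at mutual distances greater than $\sqrt d$. Let $S$ consist of those of their points that are mapped into $\D$. Each $Q$ meets at most one coordinate cube, and \eqref{local} follows from Taylor's theorem.

\begin{lemma}\label{relu-order}
For $1\le p<\infty$, the dictionary $\PP_k^d\subset L^p(\Omega)$ has order $k+1/p$ in dimension $d$.
\end{lemma}
\begin{proof}
Cover $S^{d-1}\times[c_1,c_2]$ by coordinate cubes as above, and put $\ell(y,x)=\omega(y)\cdot x+b(y)$. Fix $y_0\in S\cap Q$. For $y\in S\cap Q$ and $x\in\Omega$ we have $|\ell(y,x)-\ell(y_0,x)|\le Ch$. Hence
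\[
 \sigma_k(\ell(y,x))-\sigma_0(\ell(y_0,x))\,\ell(y,x)^k
\]
vanishes outside the slab $\{x\in\Omega:|\ell(y_0,x)|\le Ch\}$ and is $O(h^k)$ inside it. The slab has measure $O(h)$, so this difference has $L^p$ norm $O(h^{k+1/p})$. Replacing $\ell(y,x)^k$ by its Taylor polynomial of degree $k$ in $y$ at $y_0$ adds a uniform error $O(h^{k+1})$. The resulting approximation is a polynomial in $y$ with coefficients in $L^p(\Omega)$, and applying $\xi$ gives \eqref{local}.
\end{proof}

For the rest of this section, $\D$ has order $s$ in dimension $d$. The quantities to be estimated are bounded and non-increasing in $n$. It is therefore enough to prove each rate with the index $n$ on the left replaced by a fixed multiple of $n$, and to do so for $n=2^{dr}$, $r=0,1,\dots$. By density, we need only approximate finite sums
\begin{equation}\label{finite}
 f=\sum_\nu a_\nu\cP(u_\nu),\qquad u_\nu\in S,\qquad\sum_\nu|a_\nu|\le1.
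\end{equation}

\subsection{Polynomial interpolation}
Let $\Lambda$ be twice the dimension of the space of polynomials of degree less than $s$ on $\R^d$.

\begin{lemma}\label{interpolation}
For each $i\ge0$ there are an index set $J_i$ with $|J_i|\lesssim2^{di}$, nodes $y_j\in S$, and functions $l_j:S\to\R$, for $j\in J_i$, such that the operators $I_iF=\sum_{j\in J_i}l_jF(y_j)$ satisfy
\[
 \sup_S\sum_{j\in J_i}|l_j|\le\Lambda,\qquad I_{i+1}I_i=I_i,\qquad\sup_S\|\cP-I_i\cP\|\le(1+\Lambda)K2^{-si}.
\]
\end{lemma}
\begin{proof}
There are $O(2^{di})$ dyadic cubes $Q$ of side $2^{-i}$ that meet $S$. For each of them, take a basis $q_1,\dots,q_m$ of the restrictions to $S\cap Q$ of the polynomials of degree less than $s$. The supremum of $|\det(q_\mu(y_j))|$ over $y_1,\dots,y_m\in S\cap Q$ is finite and positive. Choose nodes at which at least half of this supremum is attained. By Cramer's rule, the corresponding Lagrange basis functions $l_j$ are bounded by $2$ on $S\cap Q$. Extend them by zero and collect them over all $Q$. This gives the first assertion.

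The operator $I_i$ fixes every function that is a polynomial of degree less than $s$ on each $S\cap Q$. Since dyadic partitions are nested, the second assertion follows. Finally, for $\|\xi\|_{X^*}\le1$, condition \eqref{local} writes $\langle\xi,\cP\rangle$ as such a piecewise polynomial plus a function $e$ with $|e|\le K2^{-si}$. Then $\langle\xi,\cP-I_i\cP\rangle=e-I_ie$, which gives the third assertion.
\end{proof}

\subsection{Approximation rates}\label{sec-rates}
\begin{theorem}\label{rates}
If $X$ has type 2 and $M=3+4\Lambda$, then
\[
 \sup_{f\in B_1(\D)}\operatorname{dist}(f,\Sigma_{n,M}(\D))\lesssim n^{-\frac12-\frac sd}.
\]
\end{theorem}
\begin{proof}
Let $n=2^{dr}$ and let $f$ be as in \eqref{finite}. Apply Lemma \ref{rounding} with $x_\nu=(\cP-I_r\cP)(u_\nu)$, $t_\nu=na_\nu$ and $w_\nu=1$, and set
\[
 f_n=\sum_\nu\frac{z_\nu}{n}\cP(u_\nu)+\sum_\nu\Big(a_\nu-\frac{z_\nu}{n}\Big)(I_r\cP)(u_\nu).
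\]
Then $\|f-f_n\|=n^{-1}\|\sum_\nu(t_\nu-z_\nu)x_\nu\|\lesssim n^{-1/2}2^{-sr}$. Since $\sum_\nu|z_\nu|\le3n$, the function $f_n$ is a combination of at most $3n+|J_r|\lesssim n$ elements of $\D$, with coefficients of $\ell^1$ norm at most $3+4\Lambda$.
\end{proof}

\subsection{Metric entropy bounds}
\begin{theorem}\label{entropy}
If $X$ has type 2, then $\epsilon_n(B_1(\D))\lesssim n^{-\frac12-\frac sd}$.
\end{theorem}
\begin{proof}
Put $\alpha=s/d$ and $I_{-1}=0$. Number the elements of $J_0,J_1,\dots$ consecutively by $1,2,\dots$, so that $j\lesssim2^{di}$ for $j\in J_i$. By Lemma \ref{interpolation}, the vectors
\[
 e_j=2^{si}(\cP-I_{i-1}\cP)(y_j),\qquad j\in J_i,
\]
are uniformly bounded. Let $f$ be as in \eqref{finite}. It is the limit, as $m\to\infty$, of $f^{(m)}=\sum_\nu a_\nu(I_m\cP)(u_\nu)$, so it suffices to cover all of the functions $f^{(m)}$. Summing the identity $I_i\cP-I_{i-1}\cP=I_i(\cP-I_{i-1}\cP)$ over $i\le m$ gives
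\[
 f^{(m)}=\sum_j\gamma_je_j,\qquad\gamma_j=2^{-si}\sum_\nu a_\nu l_j(u_\nu)\quad(j\in J_i,\ i\le m).
\]
Here $\sum_{j\in J_i}|\gamma_j|\le\Lambda2^{-si}$, and a geometric series gives $\sum_{j\ge t}|\gamma_j|\le C_0t^{-\alpha}$ for all $t>0$, with $C_0$ independent of $f$ and $m$. In terms of $t_j=n^{1+\alpha}\gamma_j$, this reads
\begin{equation}\label{tail}
 \sum_{j\ge n\tau}|t_j|\le C_0n\tau^{-\alpha}\qquad\text{for all }\tau>0.
\end{equation}

We round the $t_j$ to integers, using the weights $w_j=\log(1+(j/n)^{1+\alpha})$. By \eqref{tail}, we have $\sum_j\min(1,|t_j|)\le(1+C_0)n$ and
\[
 \sum_jw_j|t_j|=\int_0^\infty\frac{(1+\alpha)\tau^\alpha}{1+\tau^{1+\alpha}}\sum_{j\ge n\tau}|t_j|\,d\tau
 \le C_0n\int_0^\infty\frac{1+\alpha}{1+\tau^{1+\alpha}}\,d\tau=:C_1n.
\]
Let $Z$ be the set of finitely supported integer sequences with $\sum_jw_j|z_j|\le3C_1n$. Lemma \ref{rounding} provides $z\in Z$ such that
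\[
 \Big\|f^{(m)}-n^{-1-\alpha}\sum_jz_je_j\Big\|\lesssim n^{-1-\alpha}\sqrt n=n^{-\frac12-\alpha}.
\]

It remains to count $Z$. Since $\sum_{z\in\mathbb Z}e^{-w|z|}=1+2/(e^w-1)$ for $w>0$,
\[
 e^{-3C_1n}|Z|\le\sum_{z\in Z}e^{-\sum_jw_j|z_j|}
 \le\prod_{j\ge1}\big(1+2(n/j)^{1+\alpha}\big)
 \le\exp\Big(n\int_0^\infty\log(1+2\tau^{-1-\alpha})\,d\tau\Big).
\]
The last step uses that the integrand is decreasing. The integral is finite, so $|Z|\le2^{Cn}$ for a fixed integer $C$. Hence $\epsilon_{Cn}(B_1(\D))\lesssim n^{-1/2-\alpha}$.
\end{proof}

\subsection{Kolmogorov $n$-width bounds}\label{sec-widths}
\begin{theorem}\label{widths}
In any Banach space $X$, we have $d_n(B_1(\D))\lesssim n^{-s/d}$.
\end{theorem}
\begin{proof}
By Lemma \ref{interpolation}, each $f$ in \eqref{finite} is within $O(2^{-sr})$ of the span of the $O(2^{dr})$ vectors $\cP(y_j)$, $j\in J_r$.
\end{proof}

By Lemma \ref{relu-order}, these results apply to $\PP_k^d\subset L^p(\Omega)$ with $s/d=(pk+1)/(pd)$. Theorems \ref{rates} and \ref{entropy} apply for $2\le p<\infty$, and Theorem \ref{widths} for $1\le p<\infty$. Taking $p=2$ and using \eqref{volume}, we obtain all of the upper bounds in Theorem \ref{main}.

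\section{Lower Bounds for Dictionaries of Ridge Functions}\label{sec-lower}
The following lemma reduces the three lower bounds to one second moment estimate. The set $A$ need not be closed.

\begin{lemma}\label{moment}
Let $A$ be a convex symmetric subset of a Hilbert space, and let $g$ be a bounded random element of $A$. Suppose that $\rho>0$ and that $\E\langle g,v\rangle^2>\rho^2$ for all unit vectors $v$ in a subspace $V$ of dimension $2n$. Then
\[
 d_n(A)\ge\rho\sqrt n,\qquad b_n(A)\ge\rho,\qquad\epsilon_n(A)\ge\rho/2.
\]
\end{lemma}
\begin{proof}
If $\dim Y\le n$, then $V\cap Y^\perp$ contains orthonormal vectors $v_1,\dots,v_n$, and
\[
 \E\operatorname{dist}(g,Y)^2\ge\sum_{i=1}^n\E\langle g,v_i\rangle^2\ge n\rho^2.
\]
This proves the first bound.

The hypothesis says that a certain $2n\times2n$ matrix of expectations is positive definite. By the law of large numbers, it still holds for the empirical distribution of some finite sample. We may therefore assume that $g$ takes finitely many values. For $v\in V$ put
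\[
 Tv=\E\big[\langle g,v\rangle g\big],\qquad q(v)=\big(\E\langle g,v\rangle^2\big)^{1/2}.
\]
Since $\E|\langle g,v\rangle|\le q(v)$, convexity and symmetry give $Tv\in A$ whenever $q(v)\le1$. On the other hand,
\[
 \|Tv\|\,\|v\|\ge\langle Tv,v\rangle=q(v)^2\ge\rho\,q(v)\|v\|,
\]
so $\|Tv\|\ge\rho\,q(v)$. Thus the linear map $T$ is injective on $V$, and $A$ contains the centered ball of radius $\rho$ of $T(V)$. This proves the second bound, and the third follows from \eqref{volume}.
\end{proof}

Let $B$ be the open unit ball of $\R^d$. Call $\phi\in C^\infty(\R)$ an admissible profile if it is supported in $[-2,2]$ and $\|\phi^{(k+1)}\|_{L^1}\le1$. Theorem 8 of \cite{SX} is the case $\Omega=B$ of the next result.

\begin{theorem}\label{lower}
Let $\Omega\supset B$, and let $A\subset L^2(\Omega)$ be a convex symmetric set that contains $\phi(\omega\cdot x)$ for every admissible profile $\phi$ and every $\omega\in S^{d-1}$. Then
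\begin{equation}\label{lower-bounds}
 \epsilon_n(A)\gtrsim n^{-\frac12-\frac{2k+1}{2d}},\qquad
 b_n(A)\gtrsim n^{-\frac12-\frac{2k+1}{2d}},\qquad
 d_n(A)\gtrsim n^{-\frac{2k+1}{2d}},
\end{equation}
with constants depending only on $k$ and $d$.
\end{theorem}
\begin{proof}
Fix a smooth $\psi\ge0$, supported in $[-1,1]$, with $\|\psi^{(k+1)}\|_{L^1}=1$. Let $0<\delta\le1/2$, choose $\omega\in S^{d-1}$ and $b\in[-3/2,3/2]$ independently and uniformly, and put
\[
 g(x)=\delta^k\psi\Big(\frac{b-\omega\cdot x}{\delta}\Big).
\]
The profile of $g$ is admissible, so $g\in A$.

We first prove \eqref{key} for $v\in C_c^\infty(B)$, with the convention $\hat v(\xi)=\int e^{-i\xi\cdot x}v(x)\,dx$. For fixed $\omega$, regard $\langle g,v\rangle$ as a function of $b\in\R$. It vanishes for $|b|>3/2$, and by Fubini's theorem its Fourier transform is $\delta^{k+1}\hat\psi(\delta t)\hat v(t\omega)$. Plancherel's theorem gives
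\begin{equation}\label{plancherel}
 \E\langle g,v\rangle^2=\frac{\delta^{2k+2}}{6\pi|S^{d-1}|}\int_{S^{d-1}}\int_\R|\hat\psi(\delta t)|^2\,|\hat v(t\omega)|^2\,dt\,d\omega.
\end{equation}
For $0\le\tau\le1$ we have $\operatorname{Re}\hat\psi(\tau)=\int\psi(t)\cos(\tau t)\,dt\ge\frac12\int\psi$. Hence
\[
 |\hat\psi(\tau)|^2\ge\tfrac14\Big(\int\psi\Big)^2\,\tau^{d-1}(1-\tau^2)\qquad\text{for all }\tau\ge0,
\]
since the right side is negative for $\tau>1$. Discard $t<0$ in \eqref{plancherel} and insert this bound with $\tau=\delta t$. The factor $t^{d-1}$ is the Jacobian of polar coordinates, so
\[
 \E\langle g,v\rangle^2\ge\frac{c\,\delta^{2k+d+1}}{(2\pi)^d}\int_{\R^d}(1-\delta^2|\xi|^2)|\hat v(\xi)|^2\,d\xi
 =c\,\delta^{2k+d+1}\big(\|v\|_2^2-\delta^2\|\nabla v\|_2^2\big)
\]
for some $c=c(k,d)>0$. This is \eqref{key}.

Now fix $0\ne u\in C_c^\infty(B)$ and $\kappa\ge1$ with $\|\nabla u\|_2\le\kappa\|u\|_2$. Choose $2n$ disjoint balls in $B$, with centers $x_j$ and a common radius $r\eqsim n^{-1/d}$. Let $V$ be the span of the functions $u((x-x_j)/r)$. Their supports are disjoint, so $\dim V=2n$ and $\|\nabla v\|_2\le(\kappa/r)\|v\|_2$ on $V$. With $\delta=r/(2\kappa)$, every unit vector $v\in V$ therefore satisfies
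\[
 \E\langle g,v\rangle^2\ge\tfrac34c\,\delta^{2k+d+1}\gtrsim n^{-1-\frac{2k+1}{d}}.
\]
Lemma \ref{moment} now gives \eqref{lower-bounds}.
\end{proof}

\begin{corollary}\label{relu-lower}
On any nonempty bounded open set $\Omega$, the bounds \eqref{lower-bounds} hold for $A=B_1(\PP_k^d)$. They also hold, with $k=0$, for $A=B_1(\D_\sigma^d)$ when $\sigma$ is sigmoidal. The constants may now depend on $\Omega$.
\end{corollary}
\begin{proof}
Choose a closed ball in $\Omega$, with center $x_0$ and radius $2R$. For an admissible profile $\phi$, Taylor's formula gives
\[
 k!\,R^k\phi\Big(\omega\cdot\frac{x-x_0}{R}\Big)=\int_{-2}^2\phi^{(k+1)}(t)\,\sigma_k\big(\omega\cdot x-\omega\cdot(x_0+Rt\omega)\big)\,dt.
\]
Since $x_0+Rt\omega\in\Omega$, the offsets on the right lie in $[c_1,c_2]$, and the integral belongs to $B_1(\PP_k^d)$. Theorem \ref{lower} thus applies to $(k!\,R^k)^{-1}B_1(\PP_k^d)$ in the variable $(x-x_0)/R$. This change of variable multiplies all $L^2$ norms by the same constant.

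For sigmoidal $\sigma$ and $\omega\in S^{d-1}$, dominated convergence gives $\sigma(a(\omega\cdot x+b))\to\sigma_0(\omega\cdot x+b)$ in $L^2(\Omega)$ as $a\to\infty$. Hence $B_1(\PP_0^d)\subset B_1(\D_\sigma^d)$.
\end{proof}

\subsection{Lower bounds on approximation rates}\label{sec-consequences}
A counting argument turns the entropy bound into the last assertion of Theorem \ref{main}.

\begin{corollary}\label{optimal}
Let $\D=\PP_k^d$, or let $k=0$ and $\D=\D_\sigma^d$ with $\sigma$ sigmoidal and of bounded variation. If $M<\infty$ and $\beta>\frac12+\frac{2k+1}{2d}$, then in $L^2(\Omega)$
\[
 \sup_{n\ge1}\ n^\beta\sup_{f\in B_1(\D)}\operatorname{dist}\big(f,\Sigma^\infty_{n,M}(\D)\big)=\infty.
\]
\end{corollary}
\begin{proof}
We first check that $\D$ has $\epsilon$-nets of size $\epsilon^{-O(1)}$ as $\epsilon\to0$. For $\PP_k^d$ this holds because the parameterization is Lipschitz when $k\ge1$, and H\"older continuous when $k=0$ by the slab estimate in Lemma \ref{relu-order}.

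For $\D_\sigma^d$, bounded variation allows us to replace $\sigma$, with uniform error $\epsilon$, by a step function with $O(1/\epsilon)$ breakpoints $\tau_l$. Cover $\Omega$ by $O(\epsilon^{-3d})$ cubes of side $\epsilon^3$. Record the sign, in $\{-,0,+\}$, of $\omega\cdot x+b-\tau_l$ for every $l$ and every vertex $x$. These are $N=\epsilon^{-O(1)}$ affine functions of $(\omega,b)\in\R^{d+1}$, so there are $O(N^{d+1})$ sign patterns.

Suppose that $(\omega,b)$ and $(\omega',b')$ have the same pattern. By convexity, the two step ridge functions agree on every cube whose vertices all carry the same list of signs. Any other cube meets one of the hyperplanes $\omega\cdot x+b=\tau_l$, and such a cube can occur only if $\omega\ne0$. These cubes lie in $O(1/\epsilon)$ slabs of width $O(\epsilon^3)$. The two functions thus differ on a subset of $\Omega$ of measure $O(\epsilon^2)$, so their $L^2$ distance is $O(\epsilon)$. This gives the required nets.

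Now suppose that the supremum in the statement is finite. In an element of $\Sigma^\infty_{n,M}(\D)$, move each dictionary element to an $n^{-\beta-1}$-net of $\D$, and each coefficient to an $n^{-\beta-1}$-net of $[-M,M]$. The total error is $O(n^{-\beta})$, and there are $n^{O(n)}$ possible results. Hence $\epsilon_{\lceil Cn\log n\rceil}(B_1(\D))\lesssim n^{-\beta}$, which contradicts Corollary \ref{relu-lower} for large $n$.
\end{proof}

Corollaries \ref{relu-lower} and \ref{optimal} complete the proof of Theorem \ref{main}.

\section{Conclusion}
The sharp bounds of Siegel and Xu follow from two elementary estimates: the rounding bound of Lemma \ref{rounding} and the second moment bound \eqref{key}. The argument works in fixed dimension, and we have not tracked how the constants depend on $d$. The rounding step also relies on type 2, so it does not reach the sharp uniform approximation rates, for which discrepancy methods are used in \cite{Siegel}.

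\begin{thebibliography}{99}
\bibitem{Bach} F. Bach, \emph{Breaking the curse of dimensionality with convex neural networks}, J. Mach. Learn. Res. 18 (2017).
\bibitem{BP} K. Ball and A. Pajor, \emph{The entropy of convex bodies with ``few'' extreme points}, in Geometry of Banach Spaces, London Math. Soc. Lecture Note Ser. 158, 1990.
\bibitem{Barron} A. R. Barron, \emph{Universal approximation bounds for superpositions of a sigmoidal function}, IEEE Trans. Inform. Theory 39 (1993).
\bibitem{Carl} B. Carl, \emph{Inequalities of Bernstein--Jackson-type and the degree of compactness of operators in Banach spaces}, Ann. Inst. Fourier 35 (1985).
\bibitem{HT} J. He and Z. Tian, \emph{Sharp Sobolev sandwich and approximation rates of Radon-domain $L^p$ ridge integral spaces for ReLU$^k$ networks}, arXiv:2606.24795.
\bibitem{Ismagilov} R. S. Ismagilov, \emph{On $n$-dimensional diameters of compacts in a Hilbert space}, Funct. Anal. Appl. 2 (1968).
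\bibitem{KB} J. M. Klusowski and A. R. Barron, \emph{Approximation by combinations of ReLU and squared ReLU ridge functions with $\ell^1$ and $\ell^0$ controls}, IEEE Trans. Inform. Theory 64 (2018).
\bibitem{LMX} X. Liu, T. Mao and J. Xu, \emph{Integral representations of Sobolev spaces via ReLU$^k$ activation function and optimal error estimates for linearized networks}, preprint, 2025.
\bibitem{LMX2} Y. Liu, T. Mao and J. Xu, \emph{Geometry-dependent approximation and stability properties of shallow ReLU$^k$ networks on bounded Euclidean domains}, arXiv:2611.13952.
\bibitem{Makovoz} Y. Makovoz, \emph{Random approximants and neural networks}, J. Approx. Theory 85 (1996).
\bibitem{MSX} T. Mao, J. W. Siegel and J. Xu, \emph{Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform}, arXiv:2408.10996.
\bibitem{Matousek} J. Matou\v{s}ek, \emph{Geometric Discrepancy}, Springer, 1999.
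\bibitem{Pisier} G. Pisier, \emph{Remarques sur un r\'esultat non publi\'e de B. Maurey}, S\'eminaire d'Analyse Fonctionnelle 1980--1981, \'Ecole Polytechnique.
\bibitem{RT} P. Raghavan and C. D. Thompson, \emph{Randomized rounding: a technique for provably good algorithms and algorithmic proofs}, Combinatorica 7 (1987).
\bibitem{Siegel} J. W. Siegel, \emph{Optimal approximation of zonoids and uniform approximation by shallow neural networks}, Constr. Approx. 62 (2025).
\bibitem{SX} J. W. Siegel and J. Xu, \emph{Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks}, Found. Comput. Math. 24 (2024); arXiv:2101.12365.
\bibitem{WL} L. Wu and J. Long, \emph{A spectral-based analysis of the separation between two-layer neural networks and linear methods}, J. Mach. Learn. Res. 23 (2022).
\bibitem{ZZZZ} S. Zhang, H. Zhao, Y. Zhong and H. Zhou, \emph{Why shallow networks struggle to approximate and learn high frequencies}, arXiv:2306.17301.
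\end{thebibliography}

\end{document}
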